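# Constant-Factor Covering Characterizes Learning from Solved Instances with Opaque Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Natarajan gave a condition sufficient for learning to solve problems from a teacher who picks uniformly among the optimal moves, and left necessary conditions open. We settle the question for opaque operators, which the learner can call but cannot inspect. Consider all problems in which the usefulness of an operator is decided by an unknown set from a family F, applied to given features. These problems are learnable in polynomial time if and only if, from positive and unlabeled examples, one can efficiently cover nearly all of a set in F by a set whose probability is larger by at most a constant factor and a small additive error. The number of operators is unrestricted.

The condition holds for every family learnable with classification noise, including halfspaces and decision lists. Our learner experiments with the operators. Under a learning-with-errors assumption, passive imitation fails even for halfspaces.

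For operators given as explicit programs the condition remains sufficient, and we prove a weaker converse. If injective pseudorandom generators exist and F need only describe the reachable instances, then non-uniform covering within a factor $n^\delta$ is necessary, for every $\delta>0$.

## 1. Introduction

In [1], Natarajan adapted Valiant's framework [2] to learners that must become fast at a problem whose definition they already possess. He showed that solved instances suffice when the set of instances on which each operator is useful can be learned with one-sided error. This essentially requires closure under intersection, and excludes disjunctions, decision lists and halfspaces. He remarked that necessary conditions seemed much harder to find. In this paper we give a condition that is sufficient in general and necessary for opaque operators.

Consider a student reading worked integrals. At many steps several rules are equally good, and the book shows one of them. A rule that was passed over need not be wrong, and the chance that a good rule is shown depends on how many others are good. The student can test a rule by applying it and trying to finish the integral. But a failure may be her own fault, and if she learns from such failures her errors can multiply from each level of difficulty to the next.

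Two ideas overcome these difficulties. First, whenever the teacher makes a move that the student has verified for herself, the other moves provide unlabeled examples. These have exactly the bias of the positive examples provided by the teacher's unverified moves, so the unknown bias cancels. Second, the student measures her progress by the $1/C$-th power of her probability of success. On this scale, a concept learner that errs by a factor $C$ loses almost nothing from one level to the next.

Later work on speedup learning removed the teacher's ambiguity by assumption. Tadepalli and Natarajan [3], who treat operators as opaque, have the teacher break ties in a fixed order. Khardon [4] learns from a teacher that follows a deterministic strategy. Imitation with several correct actions has been studied through likelihood maximization, through weighting a class of rewards, and through queries to the teacher [5, 6, 7]. These results bound the sample size, but their algorithms optimize over or enumerate a class.

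Our level-by-level use of trial runs follows [1] and policy search by dynamic programming [8]. The latter needs a nearly optimal agnostic learner at each level. The closest characterization we know is that of Rohatgi and Foster [9], who identify necessary and sufficient regression oracles for exploration in block Markov decision processes. Our condition belongs to Denis's model of positive and unlabeled examples [10]. It is a distribution-free, constant-factor form of the *densifier* of De, Diakonikolas and Servedio [11].

In Section 2, we give the framework and prove the condition sufficient. In Section 3, we apply it to noise-tolerant families, and show under a lattice assumption that experiments are indispensable. In Section 4, we prove the condition necessary for opaque operators, which completes our main result. We then prove the weaker converse for explicit programs. Under a standard assumption on noisy linear equations, it follows that learnability of F in Valiant's sense is not sufficient.

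## 2. Learning From Solved Instances

Let $\Sigma=\{0,1\}$. A *family* F consists of a collection $F_n$ of subsets of $\Sigma^n$ for each $n$. We identify a circuit with the set it accepts.

**Defn:** A *problem* $D=(G,O)$ has a goal predicate $G$ and a set $O$ of $k$ operators, acting on strings of a fixed length called *instances*. Let $\mathrm{dist}(x)$ be the least number of operator applications leading from $x$ to a goal. If $1\le \mathrm{dist}(x)<\infty$, the *useful* operators at $x$ are
$$O_x=\{o:\mathrm{dist}(o(x))=\mathrm{dist}(x)-1\}.$$

**Defn:** Let $P$ be an unknown distribution on instances with $\mathrm{dist}(x)\le m$. The routine INSTANCE draws $x$ from $P$ and returns it with an optimal solution. Each step of the solution is chosen uniformly among the useful operators.

**Defn:** A *feature map* assigns to each instance and operator a pair $\varphi(x,o)=(\kappa,z)$, with *case* $\kappa\in\{1,\dots,K\}$ and *feature* $z\in\Sigma^n$. F *describes* the problem if there are $f_1,\dots,f_K\in F_n$ such that
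$$o\in O_x\iff z\in f_\kappa$$
whenever $1\le\mathrm{dist}(x)<\infty$. F describes it *on $P$* if this holds for those $x$ reachable from the support of $P$. We write $M(F)$ for the problems, with their feature maps, that F describes.

The setting of [1] is $\kappa=o$ and $z=x$. Feature maps make the question depend on F and not on how instances are encoded.

The *specification* consists of $G$, $O$ and $\varphi$. It is *explicit* if these are given as circuits, and *opaque* if they are only available as subroutines. Its size $s$ bounds $k$, $K$, $n$, the length of an instance, and the size of any circuits given.

**Defn:** A *meta-algorithm* receives a specification and integers $m,h$, and may call INSTANCE. With probability at least $1-1/h$, it outputs a randomized program $H$ that fails on a set of $P$-probability at most $1/h$. Here $H$ *fails* on $x$ if it solves $x$ with probability less than $1/2$. Both programs may use the specification, and both run in time polynomial in $s,m,h$.

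This is the model of [1], except that the length bounds are supplied and the time of $H$ may depend on $m$ and $h$. Our condition on F is the following.

**Defn:** Let $C\ge1$. A *$C$-coverer* for F receives $n$, $\varepsilon$, and independent examples from $\mu$ and from $\mu(\cdot\mid f)$. Here $f\in F_n$, and $\mu$ is any distribution with $\mu(f)>0$. In time polynomial in $n$ and $1/\varepsilon$, and with probability at least $1-\varepsilon$, it outputs a circuit $V$ with
$$\mu(V\mid f)\ge1-\varepsilon,\qquad \mu(V)\le C\mu(f)+\varepsilon .$$

A learner with one-sided error is a 1-coverer. For large $C$ the requirement is weak, since most of $V$ may lie outside $f$.

**Theorem 1:** If F has a $C$-coverer for a constant $C$, then $M(F)$ has a meta-algorithm, for opaque and for explicit specifications. It suffices that F describe the problem on $P$. The running time is $(6m^2h)^{2C}$ times a fixed polynomial in $s,m,h$ and the time of the coverer at error $1/\mathrm{poly}(s,m,h)$.

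**Proof:** We construct randomized rules $\pi_1,\dots,\pi_m$ in order, where $\pi_l$ chooses an operator when $l$ steps remain. A *run of length $l$* applies $\pi_l,\dots,\pi_1$, and succeeds if it ends at a goal. Let $p_l(x)$ be its probability of success from $x$, with $p_0=G$. Put
$$\lambda=\frac1C,\quad \varepsilon=\frac1{6m^2h},\quad J=\lceil s/\varepsilon\rceil,\quad \theta=\frac{\varepsilon}{2sJ},\quad R=\lceil\varepsilon^{-2C}\rceil .$$
Let $T$ bound the time of the coverer at error $\theta^2$. Throughout the paper we ignore the exponentially small errors caused by rounding probabilities.

A *trial* at level $l$ calls INSTANCE. It is void if the solution has fewer than $l$ steps. Otherwise, let $x$ be the instance on the solution with $\mathrm{dist}(x)=l$, and let $a$ be the operator the teacher applies there. For each $o\in O$, make $R$ runs of length $l-1$ from $o(x)$, and let $q_o$ be the fraction that succeed. Write
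$$Y=\{o:q_o>0\},\qquad U=O_x .$$
The learner knows $Y$ but not $U$. We have $Y\subseteq U$, and $a$ is uniform on $U$ given $(x,q)$.

A *shortlist* assigns a set $S=S(x)\subseteq O$ to each instance. Its *value* in a trial is
$$v=\Big(\frac1{|S|}\sum_{o\in S}q_o\Big)^{\lambda}\quad\text{if }\emptyset\ne Y\subseteq S,$$
and $v=0$ otherwise.

We use two routines, UNLABELED$(S,\kappa)$ and POSITIVE$(S,\kappa)$. Each makes a fresh trial and picks $o$ uniformly from $O$. If the trial is not void and $\varphi(x,o)=(\kappa,z)$, it outputs $z$ with the probability below. In all other circumstances it outputs nothing.

| | $o\in Y$ | $o\in S\setminus Y$ |
|---|---|---|
| UNLABELED | $\theta$ | $v/\lvert Y\rvert$ if $a\in Y$, else 0 |
| POSITIVE | $\theta$ | $v$ if $a=o$, else 0 |

```
Meta-Algorithm A
for l = 1..m do
    S_1(x) ← O for all x
    for t = 1..J do
        for each case κ do
            collect T outputs each from UNLABELED(S_t,κ) and POSITIVE(S_t,κ),
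                allowing ⌈k ln(2T/θ²)/θ²⌉ attempts per output
            if the attempts run out then V_κ ← ∅
            else V_κ ← output of the coverer on these examples, at error θ²
        S_{t+1}(x) ← { o ∈ S_t(x) : z ∈ V_κ, where (κ,z) = φ(x,o) }
    π_l ← "pick t uniformly in 1..J, then o uniformly in S_t(x);
           give up if S_t(x) is empty"
output H: "for each l = 0..m make ⌈2^C⌉ runs of length l;
           return any solution found"
```

Each $\pi_l$ consists of $JK$ circuits and does not call the earlier rules, so the time bound is as stated. We prove correctness in four stages. In the first three, $l$ is fixed, expectations are over a fresh trial, and void trials contribute zero.

*The examples have the right distributions.* Fix $t$, and write $S=S_t$ and $v=v_t$. For $Z\subseteq\Sigma^n$, define
$$\zeta_\kappa(Z)=\mathbb E\sum_{o\in Y}\mathbf 1[\varphi(x,o)\in\{\kappa\}\times Z],$$
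$$\nu_\kappa(Z)=\theta\zeta_\kappa(Z)+\mathbb E\sum_{o\in S\setminus Y}\frac v{|U|}\mathbf 1[\varphi(x,o)\in\{\kappa\}\times Z].$$
Write $\|\cdot\|$ for total mass. Both $\sum_\kappa\|\zeta_\kappa\|$ and $\sum_\kappa\|\nu_\kappa\|$ are at most $k$.

Given $(x,q)$, the event $a\in Y$ has probability $|Y|/|U|$. Hence UNLABELED outputs an element of $Z$ with probability $\nu_\kappa(Z)/k$. The event $a=o$ has probability $1/|U|$ if $o$ is useful, and zero otherwise. Hence POSITIVE outputs an element of $Z$ with probability $\nu_\kappa(Z\cap f_\kappa)/k$. These are exactly the two sources that a coverer requires.

*One round of pruning.* We claim that, with probability at least $1-2\theta^2$,
$$\zeta_\kappa(\Sigma^n\setminus V_\kappa)\le\theta(1+\|\nu_\kappa\|),\qquad \nu_\kappa(V_\kappa)\le C\nu_\kappa(f_\kappa)+\theta^2\|\nu_\kappa\|. \tag{1}$$
If the coverer is run and succeeds, (1) follows from its guarantee, since $\theta\zeta_\kappa\le\nu_\kappa$ and $\zeta_\kappa$ is supported on $f_\kappa$. If $\|\zeta_\kappa\|\ge\theta$, each attempt yields an output with probability at least $\theta^2/k$, so the attempts run out with probability at most $\theta^2$. If $\|\zeta_\kappa\|<\theta$, the empty set satisfies (1). This proves the claim.

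As $2mJK\theta^2\le1/h$, we may assume that (1) holds throughout. Sum its first part over $\kappa$. A round removes a member of $Y$ with probability at most $2s\theta$, and so
$$\Pr[Y\not\subseteq S_t]\le2s\theta(t-1). \tag{2}$$
Summing the second part gives
$$\mathbb E\frac{v_t|S_{t+1}\setminus Y|}{|U|}\le C\,\mathbb E\frac{v_t|U\setminus Y|}{|U|}+2Cs\theta .$$
Since $v_t/|U|\le1$ and $\lambda=1/C\le1$, it follows that
$$\mathbb E\frac{v_t\big(\lambda|S_t\setminus Y|-|U\setminus Y|\big)}{|U|}\le2s\theta+\mathbb E|S_t\setminus S_{t+1}|. \tag{3}$$

*Comparison with the teacher.* Let $\tau=\sum_{o\in U}q_o^\lambda/|U|$. If $Y$ is empty then $\tau=0$. If $\emptyset\ne Y\subseteq S_t$, then concavity and the inequality $(1+r)^\lambda\le1+\lambda r$ give
$$\tau\le\frac{|Y|}{|U|}\Big(\frac{\sum_o q_o}{|Y|}\Big)^\lambda
=v_t\frac{|Y|}{|U|}\Big(\frac{|S_t|}{|Y|}\Big)^\lambda
\le v_t+\frac{v_t\big(\lambda|S_t\setminus Y|-|U\setminus Y|\big)}{|U|}.$$
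In the remaining case we use $\tau\le1$ and (2). Together with (3), this gives
$$\mathbb E\tau\le\mathbb Ev_t+2sJ\theta+\mathbb E|S_t\setminus S_{t+1}| .$$
The shortlists decrease, so the last terms sum over $t$ to at most $k$. Therefore
$$\mathbb E\tau\le\frac1J\sum_{t=1}^J\mathbb Ev_t+2\varepsilon. \tag{4}$$

Given $x$, the mean of $q_o$ is $p=p_{l-1}(o(x))$. By concavity,
$$p_l(x)^\lambda\ge \frac1J\sum_t\mathbb E[v_t\mid x].$$
Also, given $x$, we have $\mathbb E|q_o^\lambda-p^\lambda|\le(\mathbb E|q_o-p|)^\lambda\le R^{-\lambda/2}\le\varepsilon$. Hence (4) yields
$$\mathbb E\,p_l(x)^\lambda\ge\mathbb E\,p_{l-1}(a(x))^\lambda-3\varepsilon. \tag{5}$$

*Summing over the levels.* Let $L_l$ be the expectation of $1-p_l(x)^\lambda$ in a trial at level $l$, void trials again contributing zero. A solution passing through $x$ at level $l$ passes through $a(x)$ at level $l-1$. So (5) gives $L_l\le L_{l-1}+3\varepsilon$, and $L_0=0$. Consequently
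$$\mathbb E_{x\sim P}\big[1-p_{\mathrm{dist}(x)}(x)^\lambda\big]\le\sum_{l\le m}L_l\le3m^2\varepsilon=\frac1{2h}.$$
By Markov's inequality, $p_{\mathrm{dist}(x)}(x)\ge2^{-C}$ outside a set of probability $1/h$. On such instances $H$ succeeds with probability at least $1-1/e$. •

A trial uses only one intermediate instance, its level, and the teacher's next move. The theorem therefore also holds for exercises in the sense of [1], if each comes with its first step as a hint.

## 3. An Application to Noise-Tolerant Families

It is easiest to obtain coverers from a weaker object.

**Defn:** A *triple* consists of $f\in F_n$, a distribution $Q^+$ on $f$, and a distribution $Q^-$ on its complement. Write $Q_\eta=\eta Q^++(1-\eta)Q^-$. An *$\eta$-tester* draws from two sources and accepts or rejects. For some constant $\gamma>0$, all large $n$ and all triples, its probability of accepting $(Q^+,Q_\eta)$ must exceed that of accepting $(Q^+,Q^+)$ by $\gamma$.

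Theorem A of Appendix A turns an $\eta$-tester into a $(1/\eta)$-coverer, with polynomial overhead.

**Corollary 1:** Suppose F is learnable in polynomial time with random classification noise [12], at some constant rate $\eta\in(0,1/2)$. Then $M(F)$ has a meta-algorithm.

**Proof:** Consider examples from $(Q^++Q^-)/2$ with labels flipped at rate $\eta$. The observed label is a fair coin. The example has distribution $Q_\eta$ given a negative label, and $Q_{1-\eta}$ given a positive one. The latter is a known mixture of $Q^+$ and $Q_\eta$.

A tester can thus simulate these examples and learn $V$ with error at most $1/10$, with probability at least $9/10$. Then $Q^+(V)-Q_\eta(V)\ge0.4$. If the two sources are equal, the corresponding difference is zero. The tester estimates the difference and accepts if it exceeds $0.2$. Now apply Theorems A and 1. •

This covers every family efficiently learnable by statistical queries [13], including disjunctions and decision lists. It also covers halfspaces over vectors written in binary, with no margin assumption [14].

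The algorithm for solved instances in [1] makes no experiments. Call a meta-algorithm *passive* if it sees only the features and the teacher's choice at each step, and outputs a randomized rule from the features of a step to an operator. Its solver follows this rule, with polynomially many restarts allowed. We show that such algorithms cannot achieve Corollary 1.

We assume the hardness of *learning with errors with a binary secret* (see [15]), in the following form. Let $\beta$ be uniform in $\{0,1\}^d$, and let $q=\lceil d^{2\log d}\rceil$. For some distribution of errors $e_0$ of magnitude at most $d^2$, samples $(u_0,\langle\beta,u_0\rangle+e_0\bmod q)$ with uniform $u_0$ cannot be distinguished from uniform in polynomial time. The use of thin slabs in such samples is borrowed from [16, 17].

**Theorem 2:** Under this assumption, there is no passive meta-algorithm for the two-operator problems described by halfspaces.

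**Proof:** Let $\delta=d^{-\log d}$. Take $u$ uniform in $[-\frac12,\frac12)^d$ and $e$ uniform in $[-\frac\delta2,\frac\delta2]$. Samples $(u,\langle\beta,u\rangle+e\bmod1)$ are indistinguishable from uniform. To see this, add a uniform element of $[0,1)$ to each coordinate of a given sample, divide by $q$, and add $e$ to the last coordinate, all modulo 1. The unwanted error is $O(d^2/q)$, and $e$ hides it up to statistical distance $O(d^2\delta)$.

Choose $a\in\{\pm1\}$ and $\sigma\in[1,2]$ uniformly. Let $j$ be the integer nearest to $\langle\beta,u\rangle+e+a\delta$, and put
$$z=\sigma\cdot\big(u,\ \langle\beta,u\rangle+e+a\delta-j\big).$$
The pair $(z,a)$ can be computed from a sample. If the sample is uniform, the resulting $z$ is independent of $a$.

Define the linear form $\psi(z)=z_{d+1}-\sum_{i\le d}\beta_iz_i$, so that $\psi(z)=\sigma(e+a\delta-j)$. Call a sign $a'$ *good* for $z$ if $\psi(z)(\psi(z)+a'/4)>0$. This is a halfspace in the monomials of degree at most two. If $j=0$, only $a$ is good. If $j\ne0$, both signs are good. Rounding $z$ to $d$ binary places changes neither fact.

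We claim that $(z,a)$ is within statistical distance $O(d\delta)$ of $z$ paired with a uniform good sign. Only $j\neq0$ needs attention. Fix $e$ and $j\ne0$, and let
$$r=\frac{e+\delta-j}{e-\delta-j}=1+O(\delta).$$
The choices $(\sigma,u,+1)$ and $(r\sigma,u/r,-1)$ give the same $z$, provided the latter is in range and has the same $j$. This change of variables has Jacobian $r^{1-d}=1+O(d\delta)$. The proviso fails only if $\sigma$ or a coordinate of $u$ is within $O(\delta)$ of an endpoint, or $\langle\beta,u\rangle$ is within $O(d\delta)$ of a half-integer. Over all $j$, these events have probability $O(d\delta)$. The same holds with the signs exchanged, which proves the claim.

Now let an instance list $m=d^2$ independent such vectors. The two operators assign a sign to the next vector, whose monomials are the feature, and the sign is the case. The goal is to assign $m$ good signs. Up to negligible error, a passive learner sees independent pairs $(z,a)$.

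Except with negligible probability, its rule predicts $a$ with probability at most $\frac12+\frac1{20d}$. Otherwise, measuring its accuracy would distinguish the samples from uniform. If the rule picks a bad sign with probability $\alpha$, that accuracy is
$$\tfrac12+\tfrac12\Pr[j=0]-\alpha\pm O(d\delta).$$
Since $\langle\beta,u\rangle$ is symmetric and unimodal on $[-d/2,d/2]$, we have $\Pr[j=0]\ge1/(2d)$. Thus $\alpha\ge1/(6d)$. A run on a random instance succeeds with probability at most $e^{-d/6}$, and polynomially many restarts do not help. •

## 4. Necessary Conditions

We now show that a meta-algorithm yields a coverer. The obstacle is that the learner can experiment. If it can change a step of a solution and then finish, it discovers whether that step was useful. Our reduction cannot supply such labels. We therefore build a problem in which an uncertain move leads to a fresh obstacle of logarithmic length. The teacher eventually passes one of these obstacles, while passing one by search takes too long.

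**Theorem 3:** Suppose the opaque problems in $M(F)$ with two operators and one case have a meta-algorithm $A$. Let $A$ and its output run in time $(smh)^c$, for an integer $c\ge1$. Then F has a $512c$-coverer.

**Proof:** Put
$$\rho=\frac1{256c},\qquad\eta=\frac\rho{2-\rho},\qquad b=\lceil48c\ln n\rceil,\qquad m=n^2 .$$
Since $1/\eta<512c$, by Theorem A it suffices to construct a polynomial-time $\eta$-tester. Fix a triple and let $n$ be large.

*The problem.* Its instances are the nodes $(r,w)$ of $2^n$ binary trees, with $r\in\Sigma^n$ and $|w|\le m$. The operators append a bit to $w$. Moves beyond depth $m$, and strings that encode no node, lead to an unsolvable sink. $P$ is uniform on the roots.

At each node, independently, a uniformly chosen step is *main* and the other is the *side* step. The side step is *live* with probability $\rho$. A node is *free* if the path to it contains $b$ consecutive main steps. It is *alive* if every side step taken from a non-free node on that path is live. The goals are the alive nodes of depth $m$.

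Features are drawn independently. At a non-free node, a side step that is not live has its feature drawn from $Q^-$. All other features are drawn from $Q^+$.

The solvable nodes are exactly the alive ones, and all solutions from a node have the same length. At an alive node, a step is therefore useful exactly when its feature is in $f$. So F describes every problem drawn in this way.

Run $A$ with $h=4$, run its output on a fresh root, and test the result with $G$. This experiment succeeds with probability at least $\frac34\cdot\frac34\cdot\frac12=\frac9{32}$. As $s=O(n^2)$, it makes at most $T=n^{5c}$ calls.

*The tester.* Given sources $(Q^+,Q)$, the tester simulates the experiment within its time bound. It chooses main steps and features when they are first needed, and remembers them.

To answer INSTANCE, it draws a root and walks down. At a free node it moves uniformly. At a non-free node it takes the side step with probability $\rho/2$, and we call this step *shown*. Otherwise it takes the main step.

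Features are drawn as follows.

- A side step that the walk passed over at a non-free node gets a feature from $Q$.
- A side step at a non-free node off the walks gets a feature from $\frac\rho2Q^++(1-\frac\rho2)Q$.
- Every other step gets a feature from $Q^+$.

The tester answers yes to a goal query at depth $m$ exactly when its root came from INSTANCE and all its side steps from non-free nodes are shown.

The tester aborts and rejects if a newly drawn root has been mentioned before, or if a walk is not free by depth $m-b$. The first event has probability at most $T^22^{-n}$. In each stretch of $b$ steps, a walk that is not yet free becomes free with probability at least $(1-\rho/2)^b\ge n^{-1/2}$. So the second event has probability at most $Te^{-n}$.

A query at depth $m$ that is answered no has a *window*. If its root did not come from INSTANCE, the window is its first $b$ steps. Otherwise the window is the $b$ steps after its first unshown side step. These steps exist: shown steps end by depth $m-2b$, so the first unshown one ends by depth $m-b$. Every step in a window is taken from a non-free node.

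At the end, the tester accepts if some window has at least $3b/4$ main steps.

*Suppose $Q=Q^+$.* Then the features reveal nothing about the main steps. The walks and the goal answers do not depend on which steps are main inside windows. Given the simulated run, each step of a window is thus main independently with probability $1/2$. By Hoeffding's inequality, the tester accepts with probability at most $Te^{-b/8}+o(1)=o(1)$.

*Suppose $Q=Q_\eta$.* At a non-free node, the true teacher takes the side step with probability $\rho/2$. Given that it does not, the side step is live with probability $\eta$. Moreover, $\frac\rho2Q^++(1-\frac\rho2)Q_\eta=Q_\rho$. So, barring an abort, we may regard the simulated walks and features as those of a true random problem. The simulation then agrees with the true experiment until a goal query is answered wrongly.

Call a node *exceptional* if some path of $b$ steps from it has more than $b/4$ side steps, all of them live. A given node is exceptional with probability at most $2^b\rho^{b/4}\le2^{-b}$. Say that a query *touches* its node and all the ancestors of that node. When a node off the walks is first touched, nothing in its subtree has yet influenced the run. Hence the probability that an exceptional node off the walks is ever touched is at most $T(m+1)2^{-b}=o(1)$.

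The simulation answers no to the final test. So, if the true experiment succeeds, some query is answered wrongly. An answer of yes is always right, so this query is an alive node answered no. All the side steps in its window are live. The window starts at a touched node off the walks. Unless that node is exceptional, the window has at least $3b/4$ main steps.

The tester therefore accepts with probability at least $9/32-o(1)$. All the error terms are independent of the triple. •

Theorems 1, 3 and A give our main result.

**Corollary 2:** For any family F and opaque specifications, the following are equivalent.

(a) $M(F)$ has a meta-algorithm.

(b) The problems in $M(F)$ with two operators and one case have a meta-algorithm.

(c) F has a polynomial-time $\eta$-tester for some constant $\eta>0$.

(d) F has a $C$-coverer for some constant $C$.

We turn to explicit specifications, where the reduction can no longer hide a random tree inside a subroutine. We assume an *injective pseudorandom generator*. This is a polynomial-time injective map $\Gamma:\Sigma^b\to\Sigma^{2b}$ whose output on a uniform seed cannot be distinguished from uniform by polynomial-size circuits. A *non-uniform* algorithm may receive polynomially many bits of advice that depend only on $n$.

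**Theorem 4:** Assume an injective pseudorandom generator exists. Suppose some meta-algorithm, given explicit specifications, succeeds on every two-operator problem and distribution $P$ such that F describes the problem on $P$. Then for every $\delta>0$, F has a non-uniform $n^\delta$-coverer.

**Proof:** Let $\eta=1/\lfloor n^\delta\rfloor$ and $\rho=2\eta/(1+\eta)$, so that again $\eta=\rho/(2-\rho)$. Let $t$ be a constant to be chosen, and put $b=\lceil n^{1/t}\rceil$ and $m=(t+1)b$. Fix any finitely supported distribution $\mathcal T$ on triples. Draw a triple from it independently for each depth $j=0,\dots,t$.

*The problem.* A *page* is a sequence of nonzero $b$-bit strings of total Hamming weight at most $t$. Its depth is its length, and the empty sequence is the root. There are at most $2(2b)^t=O(n)$ pages. A *book* gives each page a $2b$-bit *lock* and $b$ pairs of features. An instance is a book together with at most $m$ bits entered so far. The operators enter a bit, and lead to a sink after $m$ bits.

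The entered bits are read in blocks of $b$, starting at the root. When block $u$ is completed on page $y$, we look for a string $w$ within distance $t$ of $u$ such that $\Gamma(w)$ is the lock of $y$. There is at most one.

- If $w=u$, the instance becomes *free* and further bits are ignored.
- If $w\ne u$ and the page $(y,u\oplus w)$ exists, reading moves to that page.
- In every other case the instance is lost.

The goals are the free instances with $m$ bits entered. On a page of depth $j$, the two operators have case $j+1$ and the features of the current pair. Free instances use one further case, with a fixed element of a fixed set in $F_n$. (If there is no such element, there are no triples and nothing to prove.) For large $n$, the specification has size bounded by a power of $n$ that does not depend on $t$.

*The distribution.* Give each page a uniform string $w$ of main bits, and make each of its $b$ side bits live with probability $\rho$. Draw features from the triple for its depth, using $Q^+$ for main and live bits and $Q^-$ for the rest.

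The root is *alive*. The page $(y,e)$ is alive if $y$ is alive and $e$ is supported on the live positions of $y$. An alive page has lock $\Gamma(w)$, and every other page has a uniform lock.

The book is *proper* if no such uniform lock lies in the range of $\Gamma$, and no alive page of weight $i$ has more than $t-i$ live positions. By a union bound, the book is improper with probability at most
$$O(n2^{-b})+(2b\rho)^{t+1}=O(n^{2-\delta t}).$$
Let $P$ give a proper book with no bits entered.

On an alive page of a proper book, a block of main and live bits either frees the instance or leads to an alive page. Any other block makes the instance unsolvable. All solutions from an instance have the same length. Hence F describes the problem on $P$.

The experiment of Theorem 3 succeeds with probability at least $9/32$. It uses at most $n^c$ books, with $c$ independent of $t$. Choose $t>(c+2)/\delta$. We may then drop the conditioning on properness at a cost of $o(1)$. The teacher still takes each side bit with probability $\rho/2$ until it is free, and stops if it runs out of pages.

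*Erasing the book.* Call a page *visited* if the teacher's solution for its book reaches it. No page of the test book is visited. In experiment $E_j$, all features at depths $j$ and greater are drawn from the corresponding $Q^+$, and all unvisited pages at those depths have uniform locks. Thus $E_{t+1}$ succeeds with probability at least $9/32-o(1)$. In $E_0$, the test book is solvable with probability at most $2^{-b}$.

We pass from $E_{j+1}$ to $E_j$ in two moves. In $E_{j+1}$, whether an untaken side bit at depth $j$ is live affects only its own feature. This is because deeper unvisited pages have uniform locks and visited pages are always alive. So the features at depth $j$ can be generated from $(Q^+,Q_\eta)$, just as in Theorem 3. The first move replaces these sources by $(Q^+,Q^+)$.

After this move, the main string of an unvisited page at depth $j$ affects only its lock. The second move replaces these locks by uniform strings, one at a time. By pseudorandomness, this changes the probability of success by $o(1)$. The bound is uniform in $\mathcal T$, since all the other random choices can be fixed in the distinguishing circuit.

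Hence one of the first moves lowers the probability of success by at least $\gamma=1/(5(t+1))$. By averaging, fix all the randomness other than the triple at that depth and its samples. We obtain a circuit whose advantage as a tester, averaged over $\mathcal T$, is at least $\gamma$. Its size is bounded by a polynomial independent of $\mathcal T$.

By the minimax theorem, some distribution on these finitely many circuits has advantage at least $\gamma$ on every triple. By Hoeffding's inequality and a union bound over inputs, some polynomial-size list of the circuits has average acceptance within $\gamma/4$ of that distribution on every input. This list is a non-uniform $\eta$-tester, and Theorem A completes the proof. •

As an example, take a prime $p$ between $2^d$ and $2^{d+1}$. Let F consist of the *linear inequations*
$$f_\beta=\{(u,y)\in\mathbb F_p^d\times\mathbb F_p:\ y\ne\langle\beta,u\rangle\},$$
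so that $n=O(d^2)$. This family is learnable in Valiant's sense, by rejecting the span of the negative examples.

We use the assumption that noisy linear equations over large fields are hard (see [18]). Let $\beta$ and $u$ be uniform. Let $y=\langle\beta,u\rangle$, except that $y$ is replaced by a uniform element with probability $d^{-1/2}$. The assumption is that polynomial-size circuits cannot distinguish such samples from uniform ones.

**Corollary 3:** Under this assumption, the opaque problems described by linear inequations have no meta-algorithm. If an injective pseudorandom generator exists, the same holds for explicit problems described on $P$.

**Proof:** By Theorems 3 and 4, a meta-algorithm would give a non-uniform coverer with factor at most $n^{1/5}\le\sqrt d/4$ for large $d$. Let $\mu$ be the distribution of the noisy samples. Then $\mu(f_\beta)\le d^{-1/2}$, and $\mu(\cdot\mid f_\beta)$ is within $1/p$ of uniform.

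Run the coverer with $\varepsilon=1/10$, using uniform vectors as positive examples. With probability at least $0.9-o(1)$, its output has uniform measure at least $0.8$ and $\mu$-measure at most $0.35$. If the samples are uniform, the two measures agree. Estimating them contradicts the assumption. •

## 5. Conclusion

For opaque operators and a teacher who chooses uniformly among optimal moves, the problems described by a family F can be learned from solved instances exactly when F can be covered within a constant factor. Two operators are as hard as any number. Under standard cryptographic assumptions, the condition is stronger than learnability in Valiant's sense, and passive imitation cannot always exploit it. For explicit programs, a gap remains between the constant factor that we prove sufficient and the factor $n^\delta$ that is necessary under the hypotheses of Theorem 4.

## Appendix A

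This section converts a tester into a coverer. The method is boosting by branching programs [19], which was applied to classification noise in [20].

**Theorem A:** Suppose F has an $\eta$-tester running in time $L(n)$, where $\eta$ may depend on $n$. Then F has a $(1/\eta)$-coverer running in time polynomial in $n$, $L(n)$ and $1/\varepsilon$. If the tester is non-uniform, the coverer uses the same advice.

**Proof:** For bounded $n$, it suffices to output the positive examples seen. Let $n$ be large. We make polynomially many estimates below, each to inverse polynomial accuracy, and take enough samples that all our subroutines succeed together with probability $1-\varepsilon$.

*Splitting.* Suppose $0<\mu(f)\le\eta$. Let $Q^+$ and $Q^-$ be $\mu$ conditioned on $f$ and on its complement. Then $Q_\eta=\alpha Q^++(1-\alpha)\mu$ for some $\alpha\in[0,1]$.

Try every $\alpha'$ in a grid of spacing $\gamma/(4L)$, with $Q'=\alpha'Q^++(1-\alpha')\mu$. For the nearest $\alpha'$, the tester has advantage at least $\gamma/2$ with $Q'$ in place of $Q_\eta$. Choose uniformly one of the $L$ positions in its second sample. Fill the earlier positions from $Q'$ and the later ones from $Q^+$, and fix its first sample and its coins at random.

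What remains is a circuit $B$ on a single example. By telescoping, the expectation of $Q'(B)-Q^+(B)$ is at least $\gamma/(2L)$. Since
$$Q'(B)-Q^+(B)=(1-\alpha')\big(\mu(B)-Q^+(B)\big),$$
we have $\mu(B)-Q^+(B)\ge\gamma/(4L)$ with probability at least $\gamma/(4L)$.

Put $\Delta=\gamma/(8L)$. By repeating this construction and checking each candidate, we obtain a routine SPLIT. On any $\mu$, it either gives up or returns $B$ with $\mu(B)-\mu(B\mid f)\ge\Delta$. It gives up only if $\mu(f)>\eta$.

*Boosting.* Now let $\mu$ be the coverer's input distribution. Let $y$ be a fair bit. Draw $z$ from $\mu(\cdot\mid f)$ if $y=1$, and from $\mu$ if $y=0$. Put $W=\lceil2^{16}\varepsilon^{-3}\Delta^{-2}\rceil$.

We maintain a partition of $\Sigma^n$ into at most $W$ cells, starting with one. For a cell $X$, write $M=\Pr[z\in X]$ and $r=\Pr[y=1\mid z\in X]$. By sampling, give each cell one of the following types that applies to it:

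- *small*, if $M\le\varepsilon/(8W)$;
- *low*, if $r\le\varepsilon/8$;
- *high*, if $r\ge1-\varepsilon/8$;
- *active*, if $M\ge\varepsilon/(16W)$ and $\varepsilon/16\le r\le1-\varepsilon/16$.

Run SPLIT on $\mu(\cdot\mid X)$ for each active cell. Both its sources can be sampled efficiently by rejection.

If SPLIT gives up on every active cell, output the union $V$ of the active and high cells. A cell has $\mu(X\mid f)=2Mr$, so the small and low cells together have conditional probability at most $\varepsilon/2$ given $f$. A cell has $\mu(X)=2M(1-r)$, so the high cells have $\mu$-measure at most $\varepsilon/4$. Each active cell has $\mu(f\mid X)>\eta$, so the active cells have $\mu$-measure at most $\mu(f)/\eta$. Thus $V$ is as required.

Otherwise, split one active cell by the circuit $B$ found. Within this cell, $y$ and $B(z)$ have covariance of magnitude at least $r(1-r)\Delta$. The potential $\Phi=\mathbb E\,\mathrm{Var}(y\mid\text{cell})$ therefore falls by at least
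$$4M\big(r(1-r)\Delta\big)^2\ge\frac{\varepsilon^3\Delta^2}{2^{12}W}\ge\frac{16}{W^2}.$$

Next, estimate $r$ to within $1/W$ in every cell, except for some cells of mass at most $2/W^3$. Merge the cells whose estimates fall in the same one of $W$ equal intervals, and assign the excepted cells to any interval. The rise in $\Phi$ is at most the mean squared distance from $r$ to the midpoint of its assigned interval. This is at most $4/W^2+2(W+1)/W^3\le8/W^2$.

Since $0\le\Phi\le1/4$, there are at most $W^2/32$ such rounds. Each adds one circuit and one table to the program that computes the partition. The output and the running time are therefore of polynomial size. •
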